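# A detection limit for moment methods in latent Gaussian dynamic factor models for count time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Gaussian dynamic factor models for counts are fitted and selected through sample means and autocovariances. This work asks how weak a factor any such method can detect. We consider $d$ Bernoulli series of length $T$, driven by AR(1) factors with spectral gap $\gamma$, as $d,T\gamma\to\infty$. The series form a fixed number of groups that differ, even up to reflection, in their marginals or in their nonzero loadings on the strong factors. We add a factor of strength $\kappa=o(d/\sqrt{T\gamma})$ whose loadings are constant within groups. The joint law of all raw sample moments of order at most $k$ and bounded lag then changes by $o(1)$ in total variation, provided that $d^{16k}\le T\le e^d$ and that $\gamma$ is either bounded away from zero or at most $d^{-7k}$. If the new loadings are not spanned by the old ones, principal component analysis attains this threshold, while the complete data detect a factor that is $d$ times weaker. With sufficiently persistent factors, a factor of any diverging strength $o(d)$ can be invisible to the moments although a single observation vector reveals it. For procedures that tolerate entrywise errors of order $\sqrt{\log d/T}$, the lower bound needs no further growth conditions.

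*MSC2020:* Primary 62M10, 62H25; secondary 62B15, 60F05.

## 1 Introduction

This work concerns the limits of moment-based inference for count time series with a latent factor structure. In the model of Jia et al. (2023), counts are obtained by binning a stationary Gaussian series. Their autocovariances are then known functions of the latent autocorrelations, and these functions can be inverted. Düker et al. (2024) proved concentration bounds for the resulting estimators, and Crawford et al. (2026) derived standard errors in this class of models.

Kim et al. (2023) let the latent $d$-vector series follow a dynamic factor model. They apply principal component analysis (PCA) and the Yule–Walker equations to the estimated latent correlations, and choose the number of factors by block cross-validation. They obtain the rate $\sqrt{\log(dT)/T}+1/d$ under conditions that include pervasive factors and a spectral gap bounded away from zero. Their Remark 3.1 states the guiding principle that second-order methods for Gaussian series carry over to counts. For linear factor models, much is known without pervasiveness (Onatski, 2012; Fan et al., 2024). We ask how far the two conditions can be relaxed for counts, by any method that sees the data only through sample moments.

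In the models studied here, the two conditions can be traded against each other in a precise way. A factor that contributes an eigenvalue of order $\kappa$ is detectable from the moments when $\kappa\sqrt{T\gamma}/d\to\infty$. Under the growth conditions of Section 3.1, it is undetectable when this ratio tends to zero. Passing to moments of higher fixed order does not help. For Gaussian observations, by contrast, second moments suffice as soon as $\kappa\sqrt{T\gamma}\to\infty$. The same is true of the complete binary data, so the loss comes from reducing the data to moments.

The reason is geometric. Without the additional factor, the conditional success probabilities move on a surface, and the additional factor pushes them off it. Sample moments register only averages of polynomials along this path. For Gaussian data the corresponding surface is a linear subspace, and a quadratic polynomial measures the distance from it. The probit surface satisfies no polynomial equation. Every nonconstant polynomial average therefore fluctuates with the strong factors, by about $(T\gamma)^{-1/2}$, and this masks the shift of order $\kappa/d$ caused by the additional factor.

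The question has a long history in psychometrics, where methods based on low-order margins are called limited-information methods (Christoffersson, 1975; Muthén, 1978). The simulations of Forero and Maydeu-Olivares (2009) found negligible differences from full likelihood in most conditions. That nonlinear response curves can be confused with extra factors is also classical (McDonald and Ahlawat, 1974). Chen and Li (2022) select the number of factors consistently from the complete data in exponential family models with bounded factors.

The closest result known to us is Proposition 1 of Cui and Xu (2026). For a fixed number of binary variables and generic parameters, they show that a weak factor can be absorbed exactly by changing the distribution of the other factors. Their construction also uses linear independence of products of response curves. Here the factor distribution is Gaussian and known, and sampling fluctuation takes the place of their change of distribution. Moreover, the dimension grows, so that the complete data separate models that the moments cannot. We are not aware of an earlier lower bound of this kind.

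The contributions are the following.

- A total variation lower bound for all functions of the sample moments of any fixed order, with explicit dependence on the spectral gap (Theorem 3.1), and a version for arbitrary dimension (Theorem 3.2).
- A matching upper bound for the PCA of Kim et al. (2023), and tests on the complete data that gain a factor $d$ (Propositions 3.1 and 3.2).
- Examples showing that neither the distinctness of the groups nor the upper bound on $d$ can simply be dropped (Proposition 3.3).

Section 2 defines the model and the statistics. Section 3 gives the assumptions and results, and Section 4 lists open questions. All proofs are in Appendix A.

## 2 Latent Gaussian factor model and sample moments

### 2.1 Model formulation

Fix integers $r\ge1$ and $K\ge2$. The variables $i=1,\dots,d$ form $K$ groups of size $d/K$, and $g(i)$ denotes the group of $i$. Group $g$ has fixed parameters $p_g\in(0,1)$, $\beta_g\in\mathbb R$ and $\lambda_g\in\mathbb R^r$ with Euclidean norm $|\lambda_g|<1$. Put $a_g=\Phi^{-1}(p_g)$. For $g=g(i)$, let

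$$
X_{i,t}=\mathbf 1_{\{Z_{i,t}>-a_g\}},\qquad Z_{i,t}=\lambda_g'Y_t+\epsilon\beta_gW_t+\sigma_g(\epsilon)\,\xi_{i,t},\tag{2.1}
$$

where $\sigma_g^2(\epsilon)=1-|\lambda_g|^2-\epsilon^2\beta_g^2$. We take $0\le\epsilon\le\epsilon_0$, with $\epsilon_0$ so small that all $\sigma_g^2(\epsilon_0)>0$.

The $\xi_{i,t}$ are i.i.d. $\mathcal N(0,1)$. The $r$ components of $\{Y_t\}$ and the series $\{W_t\}$ are stationary Gaussian AR(1) series with mean zero and unit variance, independent of each other and of the noise. Their autoregressive coefficients are $\psi\in[0,1)$ and $\psi^\rho$, respectively, where $\rho\ge1$ is fixed. Set

$$
\gamma=1-\psi,\qquad n=T\gamma,\qquad \kappa=d\epsilon^2 .
$$

Thus $\gamma$ is the spectral gap of the factor series, $n$ is the effective sample size, and $\kappa$ is the strength of the factor $W_t$.

This is the model of Kim et al. (2023) with Bernoulli marginals. Write $\mathbb P_\epsilon$ for its law. We test $\mathbb P_0$, which has $r$ factors, against $\mathbb P_\epsilon$, which has $r+1$. The marginal distributions are the same under both. A sequence of tests is *consistent* if both error probabilities tend to zero. In both the lower and the upper bounds, tests may depend on the parameters of the two hypotheses.

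### 2.2 Sample moments

Fix an order $k\ge2$, a maximal lag $H\ge0$ and a number of blocks $B\ge1$. We observe $X_1,\dots,X_{T+H}$, and split $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_B$ of equal length. A *pattern* is a set $A\subset\{1,\dots,d\}\times\{0,\dots,H\}$ with at most $k$ elements, at least one of which has second coordinate $0$. Define

$$
S_{b,A}=\sum_{t\in I_b}\ \prod_{(i,h)\in A}X_{i,t+h},\qquad S=(S_{b,A})_{b,A}\in\mathbb Z^N .\tag{2.2}
$$

The number of coordinates satisfies $N=O(d^k)$.

The vector $S$ determines all contemporaneous $k$-way tables in each block. It also determines the sample mean $\bar X$ of $X_1,\dots,X_T$ and the sample autocovariances

$$
\widehat\Sigma_X(h)=\frac1T\sum_{t=1}^TX_{t+h}X_t'-\bar X\bar X',\qquad h=0,\dots,H .\tag{2.3}
$$

The three rank selection methods in Section 3.3 of Kim et al. (2023), namely eigenvalue gaps, information criteria and block cross-validation, are therefore functions of $S$. So are their parameter estimators when computed from (2.3) with $H$ at least the autoregressive order.

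For Bernoulli marginals, their estimator $\widehat R_Z(0)$ of the latent correlation matrix $R_Z(0)$ has unit diagonal. Its $(i,j)$ entry is the solution $u$ of

$$
\Phi_2\big(\Phi^{-1}(\bar X_i),\Phi^{-1}(\bar X_j);u\big)=\frac1T\sum_{t=1}^TX_{i,t}X_{j,t},\tag{2.4}
$$

where $\Phi_2(\cdot,\cdot;u)$ is the standard bivariate normal distribution function with correlation $u$. We set the entry to zero if there is no unique solution in $(-1,1)$.

## 3 Theoretical properties

### 3.1 Assumptions

The first two assumptions concern the design.

**Assumption D.1.** All $\lambda_g$ are nonzero, and $(a_g,\lambda_g)\ne\pm(a_{g'},\lambda_{g'})$ for $g\ne g'$.

**Assumption D.2.** The $K\times(r+1)$ matrix with rows $(\lambda_g',\beta_g)$ has rank $r+1$.

Assumption D.1 says that the groups are already different under $\mathbb P_0$. Assumption D.2 says that $W_t$ is a new factor. If $\Lambda$ is the loadings matrix in (2.1), it makes $\Lambda'\Lambda$ comparable to $\operatorname{diag}(dI_r,\kappa)$ in the positive semidefinite order.

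The next two assumptions concern the growth of $d$, $T$, $\gamma$ and $\epsilon$. All other quantities are fixed.

**Assumption G.1.** $d\to\infty$, $n\to\infty$ and $\epsilon\to0$.

**Assumption G.2.** $d^{16k}\le T\le e^d$, and either (a) $\gamma$ is bounded away from zero, or (b) $\gamma\le d^{-7k}$.

Case (a) is the spectral gap condition of Kim et al. (2023). Case (b) describes persistent factors. It allows the effective sample size $n$ to grow arbitrarily slowly relative to $d$.

### 3.2 Main results

**Theorem 3.1.** *Suppose Assumptions D.1, G.1 and G.2. If $\kappa\sqrt{T\gamma}/d\to0$, then*

$$
d_{TV}\big(\mathbb P_0\circ S^{-1},\ \mathbb P_\epsilon\circ S^{-1}\big)\to0 .
$$

*Hence every test based on $S$ has a sum of error probabilities tending to one.*

The theorem places no condition of continuity or computability on the test. The next result removes Assumption G.2 for tests that tolerate small errors in their input. The tolerance is of the same type as the entrywise bounds on which the analysis of Kim et al. (2023) rests.

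**Theorem 3.2.** *Suppose Assumptions D.1 and G.1, and let $\delta=3(H+1)\sqrt{k\log d/T}$. If $\kappa\sqrt{T\gamma}/d\to0$, then for all tests $f:\mathbb R^N\to\{0,1\}$,*

$$
\mathbb P_0\big[f(u)=1\text{ for some }u\text{ with }\|u-S/T\|_\infty\le\delta\big]+\mathbb P_\epsilon\big[f(S/T)=0\big]\ge1-o(1).
$$

**Remark 3.1.** Theorem 3.1 also limits the estimation of the transition matrix. Take $\psi\in(0,1)$ fixed. The laws of $S$ for $\rho=1$ and for $\rho=2$ both merge with its law under $\mathbb P_0$. The eigenvalue $\psi^\rho$ therefore cannot be estimated consistently from $S$, even if the number of factors is known.

**Remark 3.2.** In (2.2), each product is counted once, at its earliest time. Other versions of the lagged sample autocovariance differ from (2.3) by edge terms of order $1/T$. In exact arithmetic these terms can encode individual observation vectors, and Theorem 3.1 does not cover them. They lie within the tolerance of Theorem 3.2, and they do not arise at lag zero.

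### 3.3 Sharpness and comparison with the complete data

The threshold $d/\sqrt{T\gamma}$ is attained by PCA of (2.4). Let $\Sigma_0=\operatorname{diag}(\sigma^2_{g(i)}(0))_{i\le d}$.

**Proposition 3.1.** *Suppose Assumptions D.2 and G.1. Under both hypotheses,*

$$
\mathbb E\|\widehat R_Z(0)-R_Z(0)\|_F^2=O(d^2/n).
$$

*If $\kappa\sqrt{T\gamma}/d\to\infty$, thresholding the $(r+1)$th largest eigenvalue of $\widehat R_Z(0)-\Sigma_0$ gives a consistent test. If also $\kappa\to\infty$, the term $\Sigma_0$ can be omitted.*

**Proposition 3.2.** *Suppose Assumptions D.2 and G.1.*

1. *If $\kappa\sqrt{T\gamma}\to\infty$, there is a consistent test based on the unordered collection $X_1,\dots,X_T$. If $Z_t$ were observed, there would be one based on $\sum_{t\le T}Z_tZ_t'$.*
2. *If $\kappa\to\infty$, there is a consistent test based on $X_1$ alone.*
3. *If $\kappa\sqrt{T/\gamma}\to0$, there is no consistent test based on $Z_1,\dots,Z_{T+H}$.*

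Under Assumptions D.1, D.2, G.1 and G.2(a), the detection threshold is thus exactly of order $d/\sqrt T$ for the moments and $1/\sqrt T$ for the complete data. Under persistence, the factors missed by the moments can be almost pervasive.

**Corollary 3.1.** *Suppose Assumptions D.1 and D.2. Let $\kappa\to\infty$ with $\kappa=o(d)$, and take $T=Bd^{16k}$ and $\gamma=d/(\kappa T)$. Then every test based on $S$ has a sum of error probabilities tending to one, while a consistent test based on $X_1$ exists.*

For example, let $r=1$, $K=2$, $\lambda_1=\lambda_2=\lambda\in(0,1)$, $(\beta_1,\beta_2)=(1,-1)$ and $(p_1,p_2)=(0.2,0.4)$. Both design assumptions hold, and $\Lambda'\Lambda=\operatorname{diag}(d\lambda^2,\kappa)$. In the regime of Corollary 3.1, a second eigenvalue as large as $d/\log d$ is missed by every function of $S$.

### 3.4 Assumptions D.1 and G.2

The example behaves differently if $p_1=p_2$, or if $d$ is very large.

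**Proposition 3.3.** *Suppose Assumption G.1 and $\kappa\sqrt{T\gamma}\to\infty$. There is a consistent test based on $\sum_{t\le T}X_tX_t'$ in each of the following cases.*

1. *Two groups have $(a_g,\lambda_g)=(a_{g'},\lambda_{g'})$ and $\beta_g\ne\beta_{g'}$.*
2. *Assumption D.2 holds and $d\ge T^{C_1}$, where $C_1$ depends only on the fixed parameters.*

In the second case, the exact matrix of second moments determines the observations up to their order, with probability tending to one. Some upper bound on $d$ is therefore needed in Theorem 3.1.

## 4 Conclusion

For Bernoulli models with finitely many distinct groups, and under the stated growth conditions, we determined the weakest factor that sample moments can detect. The PCA of Kim et al. (2023) is rate optimal among moment methods of any fixed order. The class as a whole loses a factor of at least $d$ relative to the complete data.

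Several questions remain. The exponents in Assumption G.2 were not optimized, and we do not know the largest $d$ for which Theorem 3.1 holds. Spectral gaps that tend to zero but exceed $d^{-7k}$ are covered only by Theorem 3.2. Our constants also depend on the number of groups, so designs in which all variables have different parameters require new arguments.

## A Proofs

### A.1 Proofs of results in Section 3.2

The constants $c,C>0$ depend only on the fixed parameters and may change from line to line. Put $V_t=(Y_t',W_t)'$ and $\xi_t=(\xi_{i,t})_{i\le d}$. By Mehler's formula, the lag $h$ autocorrelation of any square integrable $f(V_t,\xi_t)$ is at most $\psi^{|h|}$ in absolute value. For an interval $I$ of times, it follows that

$$
\operatorname{Var}\Big(\sum_{t\in I}f(V_t,\xi_t)\Big)\le\frac{2|I|}{\gamma}\operatorname{Var}f(V_1,\xi_1).\tag{A.1}
$$

Define $M=(M_1,\dots,M_K)$ and the conditional success probabilities $m_t\in(0,1)^K$ by

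$$
M_g(\tau,y,z)=\Phi\Big(\frac{a_g+\lambda_g'y+\beta_gz}{(1-|\lambda_g|^2-\tau\beta_g^2)^{1/2}}\Big),\qquad m_t=M(\epsilon^2,Y_t,\epsilon W_t).
$$

Every partial derivative of $M$ is bounded on $[0,\epsilon_0^2]\times\mathbb R^{r+1}$. Given the array $m=(m_t)_{t\le T+2H}$, the $X_{i,t}$ are independent Bernoulli variables with means $m_{g(i),t}$. The conditional law $\mathcal L(S\mid m)$ thus does not depend on $\epsilon$.

Let $\mathcal P$ be the finite set of monomials $\phi(u_0,\dots,u_{2H})$ in the coordinates of $u_h\in\mathbb R^K$ that have degree at most $2k$ and involve $u_0$. Let $\mathcal P_0\subset\mathcal P$ consist of those involving only $u_0$. Define

$$
Q_{b,\phi}(m)=\sum_{t\in I_b}\phi(m_t,\dots,m_{t+2H}),\qquad Q(m)=\big(Q_{b,\phi}(m)\big)_{b\le B,\ \phi\in\mathcal P}.
$$

The dimension of $Q$ is fixed. Each $\mathbb E[S_{b,A}\mid m]$ is a coordinate of $Q(m)$.

Cut each block into consecutive intervals of length $2H+1$, discarding any remainder. The last $H+1$ times of each interval form a *window*. A window is *$\theta$-good* if $\theta\le m_{g,t}\le1-\theta$ for all $g$ and all its times $t$. The array $m$ is *$\theta$-regular* if at least half of the windows in each block are $\theta$-good.

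The theorems follow from two lemmas, which are proved in Sections A.2 and A.3.

**Lemma A.1.** *Suppose Assumptions D.1 and G.1, and $\epsilon^2\sqrt n\to0$. Let $m$ and $m^0$ have the laws of the array under $\mathbb P_\epsilon$ and $\mathbb P_0$. If $\gamma$ is bounded away from zero, they can be coupled so that $\mathbb P[Q(m)=Q(m^0)]\to1$. If $\gamma\to0$, they can be coupled so that $\|Q(m)-Q(m^0)\|_\infty=O_{\mathbb P}(\sqrt n)$.*

**Lemma A.2.** *Let $d^{16k}\le T\le e^d$ and $\Delta=\sqrt T\,d^{-3k}$. If $m$ and $m^0$ are $\theta$-regular arrays with $\|Q(m)-Q(m^0)\|_\infty\le\Delta$, then*

$$
d_{TV}\big(\mathcal L(S\mid m),\mathcal L(S\mid m^0)\big)\le C_\theta\, d^{-1/2}.
$$

*Proof of Theorem 3.1.* Note that $\kappa\sqrt{T\gamma}/d=\epsilon^2\sqrt n$. In case (b) of Assumption G.2, we have $\sqrt n/\Delta\le d^{-k/2}$. In both cases, Lemma A.1 thus gives a coupling under which $\|Q(m)-Q(m^0)\|_\infty\le\Delta$ with probability tending to one.

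Fix $\eta>0$. Since $V_t$ is standard normal, there is $\theta>0$ such that, under either hypothesis, each window fails to be $\theta$-good with probability at most $\eta$. By Markov's inequality, each of the two arrays fails to be $\theta$-regular with probability at most $2B\eta$. Lemma A.2 and the convexity of total variation now bound the distance by $C_\theta d^{-1/2}+4B\eta+o(1)$. Let $d\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 3.2.* By passing to subsequences, we may assume that $\gamma$ is bounded away from zero or tends to zero. Lemma A.1 then couples the arrays so that $\|Q(m)-Q(m^0)\|_\infty\le\sqrt T$ with probability tending to one. Draw $S$ and $S^0$ from their conditional laws given $m$ and $m^0$.

Given $m$, each $S_{b,A}$ splits into $H+1$ sums of at most $T$ independent terms in $[0,1]$. By Hoeffding's inequality, each such sum deviates from its mean by more than $\sqrt{kT\log d}$ with probability at most $2d^{-2k}$. The same holds for $S^0$. A union bound over the $O(d^k)$ coordinates gives $\mathbb P[\|S-S^0\|_\infty\le T\delta]\to1$.

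On this event, either $f(S/T)=0$, or $u=S/T$ lies within $\delta$ of $S^0/T$ and has $f(u)=1$. ∎

*Proof of Corollary 3.1.* Here $n=d/\kappa\to\infty$ and $\kappa\sqrt n/d=\sqrt{\kappa/d}\to0$. Assumptions G.1 and G.2(b) hold for large $d$. Apply Theorem 3.1 and part 2 of Proposition 3.2. ∎

### A.2 Proof of Lemma A.1

#### A.2.1 Preliminaries: Algebraic independence

We use the following theorem of Ostrowski (1946); see also Kolchin (1968). Let $\mathbb K$ be a field of meromorphic functions on $\mathbb C$ that contains the constants and is closed under differentiation. Let $u_1,\dots,u_K$ be meromorphic functions whose derivatives lie in $\mathbb K$. If they are algebraically dependent over $\mathbb K$, then some nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

**Lemma A.3.** *Under Assumption D.1, the functions $y\mapsto\prod_gM_g(0,y,0)^{\nu_g}$, $\nu\in\mathbb N_0^K$, are linearly independent on $\mathbb R^r$.*

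*Proof.* Write $M_g(0,y,0)=\Phi(\alpha_g+s_g'y)$, where $(\alpha_g,s_g)=(a_g,\lambda_g)/\sigma_g(0)$. Since $|s_g|$ determines $\sigma_g(0)$, these pairs are also distinct up to sign. Restrict $y$ to a generic line through the origin, and use $\Phi(-x)=1-\Phi(x)$ to make all slopes positive. It then suffices to prove that the entire functions $u_g(y)=\Phi(\alpha_g+s_gy)$ of one variable are algebraically independent when $s_g>0$ and the pairs $(\alpha_g,s_g)$ are distinct.

Let $\mathbb K$ be the field of quotients of finite sums $\sum_jP_j(y)e^{q_j(y)}$. Here the $P_j$ are complex polynomials, and the $q_j$ are real polynomials of degree at most two with $q_j(0)=0$. Two distinct such exponents differ by at least a multiple of $|y|$ as $y\to-\infty$. Every nonzero element of $\mathbb K$ therefore has the form

$$
P(y)e^{q(y)}\big(1+O(e^{-c|y|})\big),\qquad y\to-\infty,\tag{A.2}
$$

where $P\ne0$ is rational, $q$ is a real polynomial with $q(0)=0$, and $c>0$ depends on the element.

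The derivatives of the $u_g$ lie in $\mathbb K$. If the $u_g$ were algebraically dependent, Ostrowski's theorem would give a nontrivial combination $u=\sum_gc_gu_g\in\mathbb K$. Put $x_g=-\alpha_g-s_gy$. Then $u_g=\varphi(x_g)\mathcal R(x_g)$, where $\varphi$ is the normal density and the Mills ratio $\mathcal R$ has the asymptotic expansion

$$
\mathcal R(x)\sim\sum_{j\ge0}(-1)^j(2j-1)!!\,x^{-2j-1},\qquad x\to\infty.\tag{A.3}
$$

The polynomials $x_g^2$ are distinct modulo constants. Hence one term dominates, and $u=c_gu_g(1+O(e^{-c|y|}))$ for some $g$ with $c_g\ne0$.

It follows that $\mathcal R(x_g)$ has the form (A.2). Since $\mathcal R(x)\sim1/x$, the exponent $q$ must vanish. Then (A.3) is the Laurent series at infinity of a rational function. This is impossible, because (A.3) diverges for every $x$. ∎

#### A.2.2 Total variation for the polynomial averages

Let $\mathcal P'=\mathcal P$ if $\gamma$ is bounded away from zero, and $\mathcal P'=\mathcal P_0$ if $\gamma\to0$. Define

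$$
F_\epsilon=\frac{\sqrt n}{T}\big(Q_{b,\phi}(m)\big)_{b\le B,\ \phi\in\mathcal P'},
$$

and define $F_0$ from the same $Y$ with $\epsilon=0$.

**Lemma A.4.** *Under the conditions of Lemma A.1, the total variation distance between the laws of $F_\epsilon$ and $F_0$ tends to zero.*

The proof uses Gaussian integration by parts in the manner of Bally and Caramellino (2014), together with the second-order Poincaré idea of Chatterjee (2009).

*Proof.* Stack $Y_1,\dots,Y_{T+2H}$ into the vector $\Gamma^{1/2}G$, where $G$ is standard normal and $\Gamma=(\psi^{|s-t|})\otimes I_r$. Then

$$
\frac\gamma2I\preceq\Gamma\preceq\frac2\gamma I,\qquad\|\Gamma\|_F^2\le CT/\gamma .
$$

Let $D$ denote differentiation in $G$, with $W$ held fixed. As a function of $Y$, each $Q_{b,\phi}$ has a gradient with bounded entries and a banded Hessian with bounded entries. Every coordinate $F_j$ of $F_\epsilon$ or $F_0$ therefore satisfies

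$$
|DF_j|\le C,\qquad\|D^2F_j\|\le Cn^{-1/2},\qquad\|D^2F_j\|_F\le C,\tag{A.4}
$$

where $\|\cdot\|$ is the spectral norm. Let $\Omega_\epsilon$ be the Gram matrix of the vectors $DF_{\epsilon,j}$, and define $\Omega_0$ likewise.

*Step 1: $\mathbb E\Omega_0\succeq cI$ eventually.* Fix a coefficient vector $x=(x_{b,\phi})$, and write $x_b$ for its part in block $b$.

Suppose first that $\gamma$ is bounded away from zero. Then

$$
x'\Omega_0x\ge\frac cT\sum_s|\nabla_{Y_s}\,x'Q|^2 .
$$

If $s$ and $s-2H$ lie in $I_b$, the expectation of the $s$th term is a quadratic form $q_\psi(x_b)$. This form does not depend on $s$ and is continuous in $\psi\in[0,1)$. By compactness, it suffices to show that it is positive definite for each $\psi$.

If $q_\psi(x_b)=0$, then

$$
\sum_{t=s-2H}^s\ \sum_{\phi\in\mathcal P}x_{b,\phi}\,\phi(m_t,\dots,m_{t+2H}),\qquad m_t=M(0,y_t,0),
$$

does not depend on $y_s$. Apply Lemma A.3 in $y_s$, and then in each remaining variable. This shows that every monomial involving $m_s$ has coefficient zero. The monomial $\phi(m_s,\dots,m_{s+2H})$ has earliest time $s$, so its coefficient is $x_{b,\phi}$. Thus $x_b=0$.

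Suppose next that $\gamma\to0$. The Gaussian Poincaré inequality gives $x'\,\mathbb E\Omega_0\,x\ge\operatorname{Var}(x'F_0)$. Let $f_b(y)=\sum_{\phi\in\mathcal P_0}x_{b,\phi}\phi(M(0,y,0))$, and let $f_{b,j}$ be its Hermite component of degree $j$. Then

$$
\operatorname{Var}(x'F_0)=\sum_{j\ge1}\ \sum_{b,b'}\langle f_{b,j},f_{b',j}\rangle\ \frac\gamma T\sum_{s\in I_b,\,t\in I_{b'}}\psi^{j|s-t|}.
$$

The term for each $j$ is a variance, and hence nonnegative. Since $\gamma\to0$ and $n\to\infty$, the last factor tends to $2/(Bj)$ if $b=b'$ and to zero otherwise.

By Lemma A.3, $\sum_{j\ge1}\|f_{b,j}\|^2$ is a positive definite form in $x_b$. As the dimension is fixed, so is some finite partial sum. Keeping only those $j$ proves the claim.

*Step 2: Nondegeneracy.* By (A.4) and the Poincaré inequality, $\mathbb E\|\Omega_0-\mathbb E\Omega_0\|^2\le C/n$. The bounded derivatives of $M$ give $\mathbb E|DF_{\epsilon,j}-DF_{0,j}|^2\le C\epsilon^2$, so that $\mathbb E\|\Omega_\epsilon-\Omega_0\|\le C\epsilon$. Hence, for some $c>0$, both matrices dominate $cI$ with probability tending to one.

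*Step 3: Stability under shifts.* Let $(F,\Omega)$ be either of the two pairs. By (A.4), $\Omega\preceq CI$. Choose a smooth function $\omega$ with values in $[0,1]$ and compact support in the positive definite matrices, equal to one on $\{cI\preceq\Omega\preceq CI\}$. For a fixed vector $v$, put

$$
u=\omega(\Omega)\sum_j(\Omega^{-1}v)_j\,DF_j .
$$

Then $\langle u,DF_j\rangle=\omega(\Omega)v_j$. By (A.4), $|u|+\|Du\|_F\le C|v|$.

Let $f$ be smooth with bounded gradient and $|f|\le1$. For $s\in[0,1]$, integration by parts gives

$$
\mathbb E\big[\omega(\Omega)\,v'\nabla f(F+sv)\big]=\mathbb E\big[f(F+sv)\,(\langle G,u\rangle-\operatorname{div}u)\big].
$$

The right side is at most $C|v|$ in absolute value, since $\mathbb E(\langle G,u\rangle-\operatorname{div}u)^2\le\mathbb E|u|^2+\mathbb E\|Du\|_F^2$. Integrating over $s$ and using Step 2, we obtain

$$
|\mathbb Ef(F+v)-\mathbb Ef(F)|\le C|v|+o(1),\tag{A.5}
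$$

uniformly in $f$ and $v$.

*Step 4: Comparison.* By Taylor's formula, each coordinate of $F_\epsilon-F_0$ has the form

$$
\frac{\sqrt n}T\Big(\epsilon\sum_{t\le T+2H}b_t(Y)W_t+O\Big(\epsilon^2\sum_{t\le T+2H}(1+W_t^2)\Big)\Big),\qquad|b_t|\le C .
$$

Given $Y$, the first sum has mean zero and variance at most $CT/\gamma$. Therefore $\mathbb E|F_\epsilon-F_0|\le C(\epsilon+\epsilon^2\sqrt n)\to0$.

The convolution of $f$ with $\mathcal N(0,\eta^2I)$ is $C/\eta$-Lipschitz. Applying (A.5) to both $F_\epsilon$ and $F_0$ gives

$$
|\mathbb Ef(F_\epsilon)-\mathbb Ef(F_0)|\le C\eta+o(1)+C\eta^{-1}\,\mathbb E|F_\epsilon-F_0| .
$$

Take the supremum over $f$, pass to the limit, and let $\eta\to0$. ∎

#### A.2.3 Construction of the coupling

*Proof of Lemma A.1.* Take a maximal coupling of the laws of $F_\epsilon$ and $F_0$. Extend it to $m$ and $m^0$ by drawing from the conditional distributions. By Lemma A.4, the coordinates of $Q$ indexed by $\mathcal P'$ agree with probability tending to one. This settles the first case.

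Now let $\gamma\to0$. For $\phi\in\mathcal P$, the monomial $\phi^\circ(u)=\phi(u,\dots,u)$ belongs to $\mathcal P_0$, and

$$
Q_{b,\phi}=Q_{b,\phi^\circ}+\sum_{t\in I_b}U_t,\qquad U_t=\phi(m_t,\dots,m_{t+2H})-\phi^\circ(m_t).
$$

It suffices to show that, under both hypotheses, $\sum_{t\in I_b}U_t=|I_b|\,\mathbb E_0U_1+O_{\mathbb P}(\sqrt n)$.

Let $\Theta(v_0,\dots,v_{2H})$ be any function whose first and second derivatives are bounded by $C(1+\sum_h|v_h|^2)$. Put

$$
U_t^\Theta=\Theta(V_t,\dots,V_{t+2H})-\Theta(V_t,\dots,V_t).
$$

Given $V_t$, the increment $V_{t+h}-V_t$, $h\le2H$, is Gaussian. Its mean has norm at most $C\gamma|V_t|$, and its covariance is at most $C\gamma I$. Taylor's formula yields

$$
\mathbb E(U_t^\Theta)^2\le C\gamma,\qquad\big|\mathbb E[U^\Theta_t\mid V_t]\big|\le C\gamma(1+|V_t|^4).\tag{A.6}
$$

We have $U_t=U_t^{\Theta_\epsilon}$ for a function $\Theta_\epsilon$ of this kind, and $\partial_\epsilon^2\Theta_\epsilon$ is also of this kind, uniformly in $|\epsilon|\le\epsilon_0$.

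Let $\bar U_t=\mathbb E[U_t\mid V_t]$. By the Markov property, the variables $U_t-\bar U_t$ are uncorrelated at lags exceeding $2H$. By (A.6), their sum has variance $O(T\gamma)$. By (A.1) and (A.6), the sum of the $\bar U_t$ has variance $O(T\gamma^{-1}\gamma^2)$. Both variances are $O(n)$.

Finally, $\mathbb E_\epsilon U_1$ is an even function of $\epsilon$, by the symmetry of $W$. Its second derivative is $O(\gamma)$, by (A.6) applied to $\partial^2_\epsilon\Theta_\epsilon$. Hence $T|\mathbb E_\epsilon U_1-\mathbb E_0U_1|\le Cn\epsilon^2=o(\sqrt n)$. ∎

### A.3 Proof of Lemma A.2

In this section, all probabilities are conditional on a fixed $\theta$-regular array, and constants may depend on $\theta$. Total variation limit theorems for Gram matrices with log-concave entries (Bubeck and Ganguly, 2018) do not apply, since $S$ is discrete. We combine smoothness under lattice shifts with a normal approximation for smooth functions, as in Barbour et al. (2018).

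#### A.3.1 Preliminaries: Smoothness on the lattice

For $v\in\mathbb Z^N$, define

$$
\|v\|_*=\sum_{z\in\mathbb Z^N}\big|\mathbb P[S+v=z]-\mathbb P[S=z]\big| .
$$

This function is symmetric and subadditive in $v$. Let $e_{b,A}$ be the unit vectors of $\mathbb Z^N$. The next proof borrows the entropy increment argument of Benjamini et al. (2015).

**Lemma A.5.** *For all large $T$, $\ \sum_{b,A}\|e_{b,A}\|_*\le Cd^k\sqrt{N\log T/T}$.*

*Proof.* Fix $b$, and condition on all observations outside the good windows of block $b$. By convexity, it suffices to bound $\sum_A\|e_{b,A}\|_*$ for this conditional law, uniformly in the conditioning.

No product in (2.2) meets two windows. Therefore $S$ equals a constant plus $\Xi_1+\dots+\Xi_J$, where $J\ge cT$ and $\Xi_j$ collects the products that meet the $j$th good window. These vectors are independent. They involve only coordinates of block $b$, since each window is preceded by $H$ times of the same block.

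Let $\pi_j$ be the law of $\Xi_1+\dots+\Xi_j$. The law $\pi_J$ is supported in $\{0,\dots,T\}^N$, so its entropy is at most $N\log(T+1)$. For some $j$, the entropy increment from $\pi_{j-1}$ to $\pi_j$ is thus at most $N\log(T+1)/J$. This increment equals

$$
\mathbb E\,\mathrm{KL}\big(\pi_{j-1}(\cdot-\Xi_j)\,\big\|\,\pi_j\big).
$$

Write $\Xi_j=\Xi(x)$, where $x$ is the binary array in the $j$th good window, and put $\ell(x)=\|\pi_{j-1}(\cdot-\Xi(x))-\pi_j\|_1$. Pinsker's inequality gives

$$
\mathbb E\,\ell(x)\le\delta_0:=C\sqrt{N\log T/T}.
$$

Adding an independent vector contracts the $\ell_1$ distance between laws. Hence, for any two arrays $x$ and $\tilde x$,

$$
\|\Xi(x)-\Xi(\tilde x)\|_*\le\ell(x)+\ell(\tilde x).\tag{A.7}
$$

Fix a pattern $A$. Let $\tilde A$ be its translate that starts at the first time of the window, so that $\tilde A$ lies inside the window. For $E\subset\tilde A$, let $x^E$ be obtained from $x$ by setting the entries in $E$ to one and those in $\tilde A\setminus E$ to zero. Since the window is good, $\mathbb E\,\ell(x^E)\le\theta^{-k}\delta_0$. There is thus an array $x$ with $\sum_E\ell(x^E)\le C\delta_0$. For this array, set

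$$
v=\sum_{E\subset\tilde A}(-1)^{|\tilde A\setminus E|}\,\Xi(x^E).
$$

The sum has equally many plus and minus signs, so (A.7) gives $\|v\|_*\le C\delta_0$.

The alternating sum cancels every product whose index set does not contain $\tilde A$. The product indexed by $\tilde A$ contributes $e_{b,A}$. A product with a larger index set, of size $l$, contributes either zero or a unit vector $e_{b,A'}$ with $|A'|=l$. There are at most $Cd^{\,l-|A|}$ such products. The quantities $z_l=\max_{|A|=l}\|e_{b,A}\|_*$ therefore satisfy

$$
z_l\le C\delta_0+C\sum_{l<l'\le k}d^{\,l'-l}z_{l'} .
$$

Downward induction gives $z_l\le Cd^{\,k-l}\delta_0$. There are at most $Cd^{\,l}$ patterns of size $l$, and the lemma follows. ∎

#### A.3.2 Comparison of the conditional laws

*Proof of Lemma A.2.* We may assume that $d$ is large. Let $f:\mathbb Z^N\to[-1,1]$, and put

$$
L=\sqrt T\,d^{-2k},\qquad h(x)=\mathbb Ef([x+LG]),
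$$

where $G\sim\mathcal N(0,I_N)$ and $[\cdot]$ rounds each coordinate to the nearest integer. The function $h$ is a Gaussian convolution of a function bounded by one. Hence, with a constant independent of $N$,

$$
|D^jh(x)[u_1,\dots,u_j]|\le CL^{-j}|u_1|\cdots|u_j|,\qquad j\le3.\tag{A.8}
$$

*Step 1: Smoothing.* For integer $x$, we have $[x+LG]=x+[LG]$ almost surely. Also $|[z]|\le2|z|$ for real $z$. By subadditivity, Lemma A.5 and $\log T\le d$,

$$
|\mathbb Ef(S)-\mathbb Eh(S)|\le\mathbb E\big\|[LG]\big\|_*\le\frac{CL\,d^{(3k+1)/2}}{\sqrt T}\le Cd^{-1/2}.\tag{A.9}
$$

The last inequality uses $k\ge2$.

*Step 2: Normal approximation.* Let $\mu$ and $\Sigma$ be the mean and covariance of $S$, and let $G_\Sigma\sim\mathcal N(0,\Sigma)$ be independent of $S$. Write $S-\mu=\sum_{t\le T}\zeta_t$, where $\zeta_t$ is a centered function of $X_t,\dots,X_{t+H}$ with $|\zeta_t|\le\sqrt N$. Put

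$$
\bar\zeta_t=\sum_{|t'-t|\le H}\zeta_{t'},\qquad S_s=\mu+\sqrt s\,(S-\mu)+\sqrt{1-s}\,G_\Sigma .
$$

Since $\Sigma=\sum_t\mathbb E\,\zeta_t\bar\zeta_t'$, Gaussian integration by parts gives

$$
\frac{d}{ds}\mathbb Eh(S_s)=\frac12\sum_t\Big(s^{-1/2}\,\mathbb E\,Dh(S_s)[\zeta_t]-\big\langle\mathbb ED^2h(S_s),\,\mathbb E\,\zeta_t\bar\zeta_t'\big\rangle\Big).
$$

The vector $S_s-\sqrt s\,\bar\zeta_t$ is independent of $\zeta_t$. By Taylor's formula and (A.8), the first term in the parentheses equals

$$
\mathbb E\,D^2h(S_s)[\zeta_t,\bar\zeta_t]+O(N^{3/2}L^{-3}).
$$

Now remove from $S_s$ the summands with $|t'-t|\le2H$. This changes both terms by $O(N^{3/2}L^{-3})$. It also makes the argument of $D^2h$ independent of $(\zeta_t,\bar\zeta_t)$, so that the two terms cancel. Consequently,

$$
|\mathbb Eh(S)-\mathbb Eh(\mu+G_\Sigma)|\le\frac{CTN^{3/2}}{L^3}\le\frac{Cd^{15k/2}}{\sqrt T}\le Cd^{-k/2}.\tag{A.10}
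$$

*Step 3: Matching means and covariances.* Let $\mu^0$ and $\Sigma^0$ correspond to $m^0$. The entries of $\mu$ are coordinates of $Q(m)$, so $|\mu-\mu^0|\le\sqrt N\Delta$.

The products in (2.2) that start at times $t$ and $t'$ are independent unless $|t-t'|\le H$. In that case their covariance is a difference of two monomials from $\mathcal P$, both starting at time $\min(t,t')$. For fixed patterns, these monomials depend only on $t'-t$. Each entry of $\Sigma$ is therefore a signed sum of boundedly many coordinates of $Q(m)$, plus $O(1)$ from the ends of the blocks.

Since $\Delta\ge1$, all entries of $\Sigma-\Sigma^0$ are $O(\Delta)$. Interpolating between the two normal laws and using (A.8), we get

$$
|\mathbb Eh(\mu+G_\Sigma)-\mathbb Eh(\mu^0+G_{\Sigma^0})|\le C\Big(\frac{\sqrt N\Delta}{L}+\frac{N^2\Delta}{L^2}\Big)\le Cd^{-k/2}.\tag{A.11}
$$

Apply (A.9) and (A.10) to both arrays, add (A.11), and take the supremum over $f$. ∎

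### A.4 Proofs of results in Sections 3.3 and 3.4

*Proof of Proposition 3.1.* By (A.1), each of the three averages in (2.4) has variance at most $C/n$. The true triples $(p_{g(i)},p_{g(j)},R_{Z,ij}(0))$, $i\ne j$, lie in a fixed compact subset of $(0,1)^2\times(-1,1)$, and $\partial_u\Phi_2>0$. By the inverse function theorem, the solution of (2.4) is uniformly Lipschitz in the three averages on a neighborhood of fixed radius of their expectations. Outside this neighborhood its error is at most 2. Each entry therefore has mean squared error at most $C/n$, which proves the first claim.

Under $\mathbb P_0$, the matrix $R_Z(0)-\Sigma_0$ is positive semidefinite of rank $r$. Under $\mathbb P_\epsilon$, it equals $\Lambda\Lambda'-\epsilon^2\operatorname{diag}(\beta^2_{g(i)})$, whose $(r+1)$th eigenvalue is eventually at least $c\kappa$. By Weyl's inequality, estimation changes these eigenvalues by $O_{\mathbb P}(d/\sqrt n)=o_{\mathbb P}(\kappa)$. The threshold $c\kappa/2$ thus gives a consistent test. Omitting $\Sigma_0$ changes the eigenvalues by at most 1. ∎

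Let $\bar X_t\in[0,1]^K$ denote the vector of group averages at time $t$.

**Lemma A.6.** *Suppose Assumption G.1 and $\kappa\sqrt n\to\infty$. Let $\chi$ be smooth on $[0,1]^K$ with $\chi(M(0,y,0))=0$ for all $y$. Suppose that $\nu(y)=\partial_z\chi(M(0,y,z))|_{z=0}$ is not identically zero. Then thresholding $\mathcal T=T^{-1}\sum_{t\le T}\chi(\bar X_t)^2$ gives a consistent test.*

*Proof.* By Taylor's formula,

$$
\chi(m_t)=\epsilon W_t\nu(Y_t)+O\big(\epsilon^2(1+W_t^2)\big).
$$

Also $\mathbb E|\bar X_t-m_t|^4\le Cd^{-2}$. By (A.1), under both hypotheses the standard deviation of $\mathcal T$ is at most $C(\epsilon^2+1/d)/\sqrt n=o(\epsilon^2)$.

Write $\mathbb E[\chi(\bar X_t)^2\mid m_t]=\chi(m_t)^2+u_d(m_t)$. The left side is the multivariate Bernstein polynomial of $\chi^2$, of degree $d/K$ in each variable. Its derivatives are binomial averages of scaled finite differences of $\chi^2$, so $\|u_d\|_{C^2}\to0$. Since $W_t$ is centered and independent of $Y_t$, Taylor's formula gives

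$$
|\mathbb E_\epsilon u_d(m_t)-\mathbb E_0u_d(m_t)|\le C\epsilon^2\|u_d\|_{C^2}.
$$

Therefore $\mathbb E_\epsilon\mathcal T-\mathbb E_0\mathcal T=\epsilon^2\big(\mathbb E\nu(Y_1)^2+o(1)\big)$. Chebyshev's inequality completes the proof. ∎

*Proof of Proposition 3.2.* By Assumption D.2, there are weights $w_g$ with $\sum_gw_g\lambda_g=0$ and $\sum_gw_g\beta_g=1$. Put

$$
\chi_0(u)=\sum_gw_g\big(\sigma_g(0)\Phi^{-1}(u_g)-a_g\big),\qquad\text{so that}\qquad\chi_0(M(0,y,z))=z .
$$

For part 1, apply Lemma A.6 to $\chi=\omega\chi_0$. Here $\omega$ is smooth, has compact support in $(0,1)^K$, and equals one at $M(0,0,0)$.

If $Z_t$ is observed, let $\bar Z_{g,t}$ be its group averages. The variable $\sum_gw_g\bar Z_{g,t}$ equals $\epsilon W_t$ plus independent noise of variance $(K/d)\sum_gw_g^2\sigma_g^2(\epsilon)$. Consider the time average of its square. The means under the two hypotheses differ by $\epsilon^2(1+O(1/d))$, and the standard deviations are $o(\epsilon^2)$ by (A.1). This gives the second test.

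For part 2, the delta method gives $\chi_0(\bar X_1)=\epsilon W_1+O_{\mathbb P}(\epsilon^2+d^{-1/2})$, with $\epsilon=0$ under the null hypothesis. The test that rejects when

$$
|\chi_0(\bar X_1)|>d^{-1/2}\kappa^{1/4}=\epsilon\,\kappa^{-1/4}
$$

is therefore consistent.

For part 3, the covariance matrix of the stacked vectors $Z_t$ dominates $cI$ under $\mathbb P_0$. Under $\mathbb P_\epsilon$ it changes by a matrix of squared Frobenius norm at most

$$
C\epsilon^4(d^2T/\gamma+dT)\le C\kappa^2T/\gamma\to0 .
$$

The Kullback–Leibler divergence between the two Gaussian laws thus tends to zero, and Pinsker's inequality applies. ∎

*Proof of Proposition 3.3.* In the first case, apply Lemma A.6 to $\chi(u)=u_g-u_{g'}$. The statistic $\mathcal T$ is then a linear function of $\sum_tX_tX_t'$.

In the second case, we recover the observations by the Schur independence argument of Kueng and Tropp (2021). With probability tending to one, $\max_{t\le T}|V_t|\le C\sqrt{\log T}$. Then $T^{-C_2}\le m_{1,t}\le1-T^{-C_2}$ for all $t\le T$ and some constant $C_2$. Condition on such an array. The rows $x=(X_{i,t})_{t\le T}$ of the first group are then i.i.d.

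A nonzero multilinear polynomial of degree at most two is nonzero at $x$ with probability at least $T^{-2C_2}$. To see this, condition on all variables outside a monomial of top degree. Consequently, each new row moves the vector $(x_sx_t)_{s\le t}$ outside any given proper subspace with at least this probability. The expected number of rows needed for these vectors to span $\mathbb R^{T(T+1)/2}$ is thus at most $T^{2C_2+2}$. With $C_1=2C_2+3$, they span with probability tending to one.

On this event, suppose that $\sum_t\alpha_tX_t$ is a binary vector. Then

$$
(\alpha'x)^2-\alpha'x=\sum_t(\alpha_t^2-\alpha_t)x_t+2\sum_{s<t}\alpha_s\alpha_t\,x_sx_t
$$

vanishes at every row, so all its coefficients vanish. Hence $\alpha$ is zero or a standard basis vector. If $\sum_t\alpha_tX_t=0$, this applies to both $\alpha$ and $2\alpha$, which forces $\alpha=0$.

Thus $X_1,\dots,X_T$ are linearly independent, and they are exactly the nonzero binary vectors in the range of $\sum_tX_tX_t'$. The test in part 1 of Proposition 3.2 can therefore be computed from this matrix. ∎

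## References

Bally, V. and Caramellino, L. (2014). On the distances between probability density functions. *Electronic Journal of Probability* 19(110).

Barbour, A. D., Luczak, M. J. and Xia, A. (2018). Multivariate approximation in total variation, II: Discrete normal approximation. *Annals of Probability* 46, 1405–1440.

Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Annals of Probability* 43, 2332–2373.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices* 2018, 588–606.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* 143, 1–40.

Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika* 109, 769–782.

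Christoffersson, A. (1975). Factor analysis of dichotomized variables. *Psychometrika* 40, 5–32.

Crawford, C. M., Düker, M.-C., Kim, Y., Pipiras, V., Fredrickson, B. L. and Fisher, Z. F. (2026). Analytic standard errors for latent Gaussian discrete-valued multivariate time series. arXiv:2607.02732.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Düker, M.-C., Lund, R. and Pipiras, V. (2024). High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. *Electronic Journal of Statistics* 18.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Forero, C. G. and Maydeu-Olivares, A. (2009). Estimation of IRT graded response models: Limited versus full information methods. *Psychological Methods* 14, 275–299.

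Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. *Journal of the American Statistical Association* 118, 596–606.

Kim, Y., Düker, M.-C., Fisher, Z. F. and Pipiras, V. (2023). Latent Gaussian dynamic factor modeling and forecasting for multivariate count time series. arXiv:2307.10454.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics* 90, 1151–1164.

Kueng, R. and Tropp, J. A. (2021). Binary component decomposition part I: The positive-semidefinite case. *SIAM Journal on Mathematics of Data Science* 3, 544–572.

McDonald, R. P. and Ahlawat, K. S. (1974). Difficulty factors in binary data. *British Journal of Mathematical and Statistical Psychology* 27, 82–99.

Muthén, B. (1978). Contributions to factor analysis of dichotomous variables. *Psychometrika* 43, 551–560.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168, 244–258.

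Ostrowski, A. (1946). Sur les relations algébriques entre les intégrales indéfinies. *Acta Mathematica* 78, 315–318.
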